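# The Computational Price of Shrinking Concentration-Based Margins for Linear Systems under Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moussa, Ito and Ishii recently derived sub-Gaussian and sub-exponential recursions that give chance-constraint margins for linear systems with multiplicative uncertainty. This paper studies the worst-case cost of improving those margins. Given a violation probability $\delta$ and $\theta\in(0,1)$, the task is to test, up to a factor two in $\delta$, whether $\theta$ times the margin is still valid. For finitely supported uncertainty and computable conditional tails, as with Gaussian inputs, $O(\delta^{-(1-\theta^2)})$ importance samples suffice. This becomes $O(\delta^{-(1-\theta)})$ when the variance proxy is at most a constant times the squared sub-exponential scale. Under the randomized strong exponential time hypothesis, no algorithm with polynomial dependence on the input length lowers either exponent. It is also NP-hard to distinguish a margin that is tight within a factor $1-o(1)$ from one that is too large by any fixed power of $\log(1/\delta)$. The hard systems have growing dimension and are affine in one scalar parameter. Their inputs are Gaussian in the sub-Gaussian case, and their initial state has exponential tails in the sub-exponential case. An explicit example shows, unconditionally, that propagating $\exp(\Omega(\sqrt n))$ variance proxies in dimension $n$ can gain almost nothing over one.

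## I. Introduction

Stochastic predictive control commonly enforces a chance constraint through a margin taken from a probabilistic reachable set (PRS), as in Hewing *et al.* [2]. Ao *et al.* [3] obtained such margins for additive noise by propagating a matrix variance proxy. Moussa *et al.* [1] carried this method over to bounded multiplicative uncertainty. Their sub-Gaussian (SG) recursion covers all realizations of the uncertainty by one ellipsoid, and their sub-exponential (SE) recursion averages the proxy over them. Both margins can be far above the true quantile. We ask how much of this gap any other method can recover, and at what cost.

An example on which a bound is tight does not settle this question. Adu *et al.* [4] gave one for the confidence exponent of their tubes, but such an example leaves open whether a better method can recognize the systems on which a bound is loose. On the computational side, Tsitsiklis and Blondel [5] and Blondel and Nesterov [6] proved that accurate approximation of the joint spectral radius is NP-hard. Haase and Kiefer [7] established the hardness of exact cost probabilities in Markov chains. To our knowledge, no earlier result gives the cost of improving a propagated margin as a function of $\delta$.

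We show that shrinking a margin of [1] by a factor $\theta$ has worst-case cost $\delta^{-\gamma(\theta)}$, where

$$
\gamma(\theta)=\begin{cases}1-\theta^2 & \text{for the SG recursion},\\ 1-\theta & \text{for the SE recursion}.\end{cases}\tag{1}
$$

The SE exponent refers to variance proxies that are at most a constant times the squared SE scale. The upper bound (Theorem 1) assumes finitely supported uncertainty and computable conditional tails. The matching lower bound on the exponent (Theorem 2) is our main result. It assumes the randomized strong exponential time hypothesis (SETH) and lets the dimension grow. Thus (1) connects the recursions of [1], at $\theta=1$, to the cost $1/\delta$ of plain Monte Carlo, as $\theta\to0$.

If $\mathrm P\ne\mathrm{NP}$, no polynomial-time method can guarantee even a one percent improvement on all systems whose margin is too large by a factor $\log^{100}(1/\delta)$ (Theorem 3 and Corollary 1). This also holds for uniform or truncated Gaussian uncertainty. All our SE lower bounds use a non-Gaussian initial state, which [1] permits.

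The upper bound follows the subsolution approach to importance sampling of Dupuis and Wang [8]. The lower bounds use layered matrices, as in [5], and the polynomial identity test of Aaronson and Wigderson [9] in a streaming form like that of Chakrabarti *et al.* [10]. Abboud *et al.* [11] first combined that test with SETH. Our step is to realize its acceptance probability as the conditional variance of a linear system, in such a way that the recursions of [1] are tight when a witness exists.

Section II formulates the problem and Section III proves the upper bound. Section IV constructs the hard systems, and Section V derives the lower bounds. Section VI gives an unconditional example, and Section VII discusses the scope of the results.

*Notation:* We write $\|x\|_S^2=x^\top Sx$, and $\|\cdot\|$ for the Euclidean or spectral norm. The semidefinite order is $\preceq$, and $\mathbb F_p$ is the field with $p$ elements. Throughout, $L:=\log(1/\delta)$. The standard Gaussian tail $\bar\Phi$ satisfies

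$$
\frac{e^{-t^2/2}}{6\max\{1,t\}}\le\bar\Phi(t)\le\tfrac12e^{-t^2/2},\qquad t\ge0.
$$

## II. Preliminaries and Problem Formulation

### A. System and certificates

The system is

$$
x_{k+1}=A(\xi_k)x_k+w_k,\qquad x_k\in\mathbb R^n.\tag{2}
$$

As in [1], $X\sim\mathcal{SE}(\mu,\Sigma,S)$ means that $\mathbb E e^{\lambda^\top(X-\mu)}\le e^{\|\lambda\|_\Sigma^2/2}$ whenever $\|\lambda\|_S\le1$. The case $S=0$ is written $\mathcal{SG}(\mu,\Sigma)$.

**Assumption 1.** *The vectors $x_0,\xi_0,w_0,\xi_1,w_1,\dots$ are independent, $\xi_k$ has compact support $\Xi_k$, and $w_k\sim\mathcal{SG}(0,\Sigma_w)$. With $\bar A_k:=\mathbb EA(\xi_k)$, there is $a_k>0$ such that $A(\xi_k)u\sim\mathcal{SG}(\bar A_ku,\,a_k\operatorname{cov}(A(\xi_k)u))$ for all $u\in\mathbb R^n$.*

Put $\mu_k:=\mathbb Ex_k$, $H_k:=a_k\operatorname{cov}(A(\xi_k)\mu_k)$, and $\rho(r):=(e^r-1)/r$, with $\rho(0)=1$. The next definition includes every output of the two recursions of [1], however their free matrices are chosen.

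**Definition 1 (Certificate).** *Let $(\Sigma_k,S_k)_{k=0}^N$ be positive semidefinite matrices with $x_0\sim\mathcal{SE}(\mu_0,\Sigma_0,S_0)$. They form an SG certificate if all $S_k=0$ and*

$$
\Sigma_{k+1}\succeq A(\xi)\Sigma_kA(\xi)^\top+H_k+\Sigma_w\qquad\forall\xi\in\Xi_k.\tag{3}
$$

*They form an SE certificate if all $S_k\succ0$ and, with $r_k:=\lambda_{\max}(S_k^{-1/2}\Sigma_kS_k^{-1/2})$,*

$$
S_{k+1}\succeq A(\xi)S_kA(\xi)^\top\qquad\forall\xi\in\Xi_k,\tag{4}
$$

$$
\Sigma_{k+1}\succeq\rho(r_k)\,\mathbb E[A(\xi_k)\Sigma_kA(\xi_k)^\top]+2H_k+\Sigma_w.\tag{5}
$$

### B. Problem statement

Fix a direction $h$, and let $y:=h^\top(x_N-\mu_N)$ and $P(t):=\mathbb P\{y>t\}$. A margin $t$ is *valid* if $P(t)\le\delta$. For a certificate, let $v:=h^\top\Sigma_Nh$, assumed positive, and $s:=\|h\|_{S_N}$. It is shown in [1] that

$$
P(t)\le\bar P(t):=\min_{\tau\ge0,\ \tau s\le1}e^{-\tau t+\tau^2v/2}.\tag{6}
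$$

The margin of the certificate is the solution of $\bar P(\bar m)=\delta$:

$$
\bar m=\begin{cases}\sqrt{2vL},&2s^2L\le v,\\ sL+v/(2s),&2s^2L>v.\end{cases}\tag{7}
$$

In both cases, $\bar m\ge\max\{sL,\sqrt{2vL}\}$.

**Definition 2 ($\theta$-shrinking).** *The input is a system, $h$, $N$, $\delta$, and a certificate. With probability at least $2/3$, an algorithm must accept if $P(\theta\bar m)\le\delta/2$, and reject if $P(\theta\bar m)>\delta$.*

In the lower bounds, all matrices are listed entrywise, and all data, including $\delta$, are rationals written in binary.

### C. Complexity hypothesis

The following hypothesis is used only in Theorem 2.

**Assumption 2 (Randomized SETH).** *For every $\epsilon>0$ there are integers $\kappa\ge3$ and $C\ge1$ such that no bounded-error randomized algorithm decides, in time $O(2^{(1-\epsilon)\nu})$, the satisfiability of $\kappa$-CNF formulas with $\nu$ variables and at most $C\nu$ clauses.*

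By the sparsification lemma [13], this is equivalent to the usual form of the hypothesis [12], which does not bound the number of clauses.

## III. Shrinking a Margin by Importance Sampling

A certificate also tells us how to sample. Define

$$
\phi_k(\lambda,\xi):=\lambda^\top(A(\xi)-\bar A_k)\mu_k+\tfrac12\Big(\|A(\xi)^\top\lambda\|_{\Sigma_k}^2+\|\lambda\|_{\Sigma_w}^2-\|\lambda\|_{\Sigma_{k+1}}^2\Big)
$$

and $\mathcal Z_k(\lambda):=\mathbb Ee^{\phi_k(\lambda,\xi_k)}$.

**Lemma 1.** *Under Assumption 1, for any certificate and any $\lambda$ with $\|\lambda\|_{S_{k+1}}\le1$, we have $\mathcal Z_k(\lambda)\le1$ and $\|A(\xi)^\top\lambda\|_{S_k}\le1$ for all $\xi\in\Xi_k$.*

This is implicit in the proofs of [1]. The Appendix gives the argument.

Write $\boldsymbol\xi=(\xi_0,\dots,\xi_{N-1})$ and $\pi_t(\boldsymbol\xi):=\mathbb P\{y>t\mid\boldsymbol\xi\}$. In the next theorem, a real operation is an arithmetic step, an elementary function evaluation, or a uniform random draw.

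**Theorem 1 (Upper bound).** *Let Assumption 1 hold with each $\Xi_k$ finite, and let a certificate be given. For $t>0$, a random variable $Y$ with*

$$
\mathbb EY=P(t),\qquad0\le Y\le\bar P(t)
$$

*can be generated with $O(n^2\sum_{k<N}|\Xi_k|)$ real operations and one evaluation of $\pi_t$. Consequently, $\lceil32\Lambda\log(1/\beta)\rceil$ samples solve $\theta$-shrinking with error probability at most $\beta$, where $\Lambda=\delta^{-(1-\theta^2)}$. If $2s^2L>v$, one may instead take $\Lambda=(e^{v/(2s^2)}/\delta)^{1-\theta}$.*

*Proof.* Let $\tau$ attain (6), and set $\lambda_N=\tau h$. For $k=N-1,\dots,0$, draw $\xi_k$ from its law reweighted by $e^{\phi_k(\lambda_{k+1},\cdot)}/\mathcal Z_k(\lambda_{k+1})$, and set $\lambda_k=A(\xi_k)^\top\lambda_{k+1}$. Return

$$
Y:=\pi_t(\boldsymbol\xi)\prod_{k<N}\mathcal Z_k(\lambda_{k+1})\,e^{-\phi_k(\lambda_{k+1},\xi_k)}.
$$

The product is the likelihood ratio, so $\mathbb EY=P(t)$. By Lemma 1, $\|\lambda_k\|_{S_k}\le1$ and $\mathcal Z_k(\lambda_{k+1})\le1$ at every step.

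From (2),

$$
\tau y=\lambda_0^\top(x_0-\mu_0)+\sum_{k<N}\lambda_{k+1}^\top\big((A(\xi_k)-\bar A_k)\mu_k+w_k\big).
$$

Condition on $\boldsymbol\xi$ and apply the moment bounds for $x_0$ and $w_k$. The $\Sigma_k$ terms in $\sum_k\phi_k$ telescope to $\frac12\|\lambda_0\|_{\Sigma_0}^2-\frac12\tau^2v$, so

$$
\pi_t(\boldsymbol\xi)\le e^{-\tau t}\,\mathbb E[e^{\tau y}\mid\boldsymbol\xi]\le\bar P(t)\exp\Big(\sum_{k<N}\phi_k(\lambda_{k+1},\xi_k)\Big).
$$

Hence $Y\le\bar P(t)$.

Now take $t=\theta\bar m$. If $\tau^*$ attains (6) at $\bar m$, then using $\theta\tau^*$ gives $\bar P(\theta\bar m)\le\delta^{\theta^2}$. If $2s^2L>v$, using $1/s$ gives $\bar P(\theta\bar m)\le\delta^\theta e^{(1-\theta)v/(2s^2)}$. With either choice of $\Lambda$, therefore, $Y/(\Lambda\delta)\in[0,1]$.

Accept when the mean of $N_s$ independent copies of $Y$ is at most $3\delta/4$. By the multiplicative Chernoff bounds, the error probability is at most $e^{-N_s/(24\Lambda)}$ if $P(t)\le\delta/2$, and at most $e^{-N_s/(32\Lambda)}$ if $P(t)>\delta$. ∎

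**Remark 1.** If $x_0$ and $w_k$ are Gaussian, then $y$ is Gaussian given $\boldsymbol\xi$, so $\pi_t$ costs $O(Nn^2)$ operations and one evaluation of $\bar\Phi$. For $\delta=10^{-9}$ and $\theta=0.9,\,0.7,\,0.5$, the factor $\delta^{-(1-\theta^2)}$ is about $51$, $3.9\times10^4$, and $5.6\times10^6$, respectively.

## IV. Construction of Hard Systems

### A. Layered systems

On $\mathbb R^{n_0}$, fix orthogonal matrices $O_1,\dots,O_N$ with $N\ge4$, a nonzero orthogonal projection $\Pi$, and a unit vector $\psi$. The state consists of blocks $x^{(0)},\dots,x^{(N)}\in\mathbb R^{n_0}$. For $\xi\in[-1,1]$, let

$$
T_k(\xi):=\tfrac{1-\xi}2I+\tfrac{1+\xi}2O_k,
$$

$$
(A(\xi)x)^{(0)}:=0,\qquad(A(\xi)x)^{(k)}:=T_k(\xi)^\top x^{(k-1)}\quad(1\le k\le N).\tag{8}
$$

Thus $A$ is affine and $\|A(\xi)\|\le1$. The $\xi_k$ are i.i.d., with support contained in $[-1,1]$ and containing $\pm1$. Let $h$ equal $\psi$ in block $N$ and zero elsewhere, and put $W:=\operatorname{diag}(\Pi,0,\dots,0)$.

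Take $\delta=2^{-D}$ with an integer $D\ge1$, and set $J:=N+D$. Then $J\ge5$ and $L+1\le J$. We use two input models.

- **Model (G):** $x_0,w_k\sim\mathcal N(0,W)$, and $\gamma(\theta):=1-\theta^2$.
- **Model (E):** $w_k=0$, $x_0=\sqrt\zeta\,x'$, and $\gamma(\theta):=1-\theta$. Here $x'\sim\mathcal N(0,W)$. The independent scalar $\zeta$ is exponential with mean $2$ with probability $q:=1/(8J(J+1))$, and is zero otherwise.

Assumption 1 holds, with $a_k=1/\operatorname{var}(\xi_k)$ by Hoeffding's lemma. Since $\mu_k=0$, we have $H_k=0$.

The additive noise does not reach block $N$ by time $N$, so $y=(T_1(\xi_0)\cdots T_N(\xi_{N-1})\psi)^\top x_0^{(0)}$. Define

$$
V(\boldsymbol\xi):=\|\Pi\,T_1(\xi_0)\cdots T_N(\xi_{N-1})\psi\|^2\in[0,1].\tag{9}
$$

A centered Gaussian whose variance is exponential with mean $2$ has the standard Laplace law. Hence, for $t>0$,

$$
\pi_t=\bar\Phi(t/\sqrt V)\ \text{ in (G)},\qquad\pi_t=\tfrac q2e^{-t/\sqrt V}\ \text{ in (E)},\tag{10}
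$$

with $\pi_t=0$ when $V=0$.

**Proposition 1 (Supplied certificates).** *In model (G), $\Sigma_k=I$ is an SG certificate with $\bar m=\sqrt{2L}$. In model (E),*

$$
S_k=\Big(1+\frac1J\Big)I,\qquad\Sigma_k=v_kI,\qquad v_k:=\frac1{4J}+\frac k{4J^2},
$$

*is an SE certificate with $v\le s^2$ and $L\le\bar m\le L+1$.*

*Proof.* The first claim follows from $W\preceq I$ and $A(\xi)A(\xi)^\top+W\preceq I$.

In model (E), let $u=\|\lambda\|_W^2$. Then

$$
\mathbb Ee^{\lambda^\top x_0}=1+\frac{qu}{1-u}\ \text{ if }u<1,\qquad\mathbb Ee^{\lambda^\top x_0}=\infty\ \text{ if }u\ge1.\tag{11}
$$

If $\|\lambda\|_{S_0}\le1$, then $u\le\|\lambda\|^2\le J/(J+1)$. So (11) is at most $1+\|\lambda\|^2/(8J)\le e^{v_0\|\lambda\|^2/2}$, as required of $x_0$.

Condition (4) holds because $\|A(\xi)\|\le1$. We have $r_k\le v_k\le1/(2J)$, and $\rho(r)\le1+r$ on $[0,1]$. Therefore $\rho(r_k)v_k\le v_k+v_k^2\le v_{k+1}$, which gives (5). Finally, $1\le s\le1+1/(2J)$ and $v\le1/(2J)$. The second case of (7) applies and yields the bounds on $\bar m$. ∎

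For a layered system, $\bar m$ now denotes the margin of this supplied certificate. Whether it is loose or tight depends on the large values of $V$.

**Lemma 2.** *The following hold in both models.*

*(a) If $V\le\eta$ on $\{-1,1\}^N$, where $\eta>0$, then $P(\sqrt\eta\,\bar m)\le\delta/2$.*

*(b) Let $\theta\in(0,1)$ and $p_*:=\mathbb P\{\sqrt V\ge1-1/J\}$. Then $P(\theta\bar m)>\delta$ whenever*

$$
\gamma(\theta)L\ge\log(1/p_*)+2\log(30J).\tag{12}
$$

*Proof.* (a) The function $\sqrt V$ is convex in each $\xi_k$, so $V\le\eta$ on $[-1,1]^N$. Apply (10) and Proposition 1.

(b) Put $t':=\theta\bar m/(1-1/J)$. In model (G), $(1-1/J)^{-2}\le1+3/J$ gives $t'^2/2\le\theta^2L+3$ and $t'\le\sqrt{2J+6}\le J$. Hence

$$
\bar\Phi(t')\ge\frac{\delta^{\theta^2}}{6e^3J}.
$$

In model (E), $t'\le\theta(L+1)(1+2/J)\le\theta L+3$. Hence

$$
\frac q2e^{-t'}\ge\frac{\delta^\theta}{32e^3J^2}.
$$

Both right-hand sides exceed $\delta^{1-\gamma(\theta)}/(30J)^2$. By (10) and (12), $P(\theta\bar m)>p_*\delta^{1-\gamma(\theta)}/(30J)^2\ge\delta$. ∎

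### B. Encoding a formula

We want $V$ to reach $1$ if a formula is satisfiable and to be uniformly small otherwise. To obtain the exact exponent, reaching $1$ must require only slightly more prescribed bits than the formula has variables.

Let $\varphi$ be a CNF formula with $\nu$ variables and $M$ clauses, each with exactly $\kappa\ge3$ literals, repetitions allowed. Choose an integer $b\ge1$ and put $R:=\lceil M/b\rceil$. Choose an even $\ell$ with $K:=2^\ell\ge\max\{b,\kappa R\}$, and a prime $p$ with $2K<p<4K$. Set

$$
B:=\nu+(\kappa-1)R(\ell+2),\qquad N:=B+\ell,\qquad\eta:=\kappa R/K.\tag{13}
$$

Arrange the clauses in rows $i=0,\dots,R-1$ and columns $j=1,\dots,b$, repeating clauses to fill the array.

A string $\sigma\in\{0,1\}^B$ is read as follows. Its first $\nu$ bits are an assignment $z$. The others, in groups of $\ell+2$, are the binary expansions of the coefficients of a polynomial $U\in\mathbb F_p[X]$ of degree less than $(\kappa-1)R$. Every such polynomial occurs, since $p<2^{\ell+2}$.

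For $1\le l\le\kappa$, let $F_{jl}\in\mathbb F_p[X]$ be the polynomial of degree less than $R$ whose value at $i$ is $1$ if literal $l$ of clause $(i,j)$ is false under $z$, and $0$ otherwise. Define

$$
Q:=\sum_{j=1}^b\prod_{l=1}^\kappa F_{jl},\qquad Z:=\prod_{i=0}^{R-1}(X-i).
$$

Let $\Omega:=\{K,\dots,2K-1\}\subset\mathbb F_p$. We say that $\omega\in\Omega$ *accepts* $\sigma$ if $Q(\omega)=Z(\omega)U(\omega)$. Let $f(\sigma)$ be the fraction of points of $\Omega$ that accept $\sigma$.

**Lemma 3.** *(a) If $\varphi$ is satisfiable, then $f(\sigma)=1$ for some $\sigma$.*

*(b) If $\varphi$ is unsatisfiable, then $f(\sigma)\le\eta$ for all $\sigma$.*

*(c) Every $\omega\in\Omega$ accepts at least a fraction $1/(4K)$ of all strings.*

*Proof.* The value $Q(i)$ counts the false clauses in row $i$, and this count is at most $b<p$. Thus $z$ satisfies $\varphi$ exactly when $Z$ divides $Q$. In that case $\deg(Q/Z)<(\kappa-1)R$, and $U=Q/Z$ proves (a).

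If $\varphi$ is unsatisfiable, then $Q-ZU$ is always a nonzero polynomial of degree less than $\kappa R$. Counting its roots proves (b).

Finally, $Z(\omega)\ne0$ for $\omega\in\Omega$. Whatever the other bits are, some value of the $\ell+2$ bits of the constant coefficient of $U$ makes $\omega$ accept. This proves (c). ∎

Acceptance depends on $\sigma$ only through

$$
g(\omega,\sigma):=\big((F_{jl}(\omega))_{j,l},\,U(\omega)\big)\in\mathbb F_p^{\kappa b+1}.
$$

Literals are affine in $z$, and interpolation is linear. Therefore $g(\omega,\sigma)=d_0(\omega)+\sum_{k=1}^B\sigma_kd_k(\omega)$ for explicitly computable vectors $d_k(\omega)$.

Let $\mathbb R^{n_0}$ have an orthonormal basis $e_{\omega,g}$ indexed by $\Omega\times\mathbb F_p^{\kappa b+1}$. The layered system of $\varphi$ is given by the following data.

- For $1\le k\le B$, $O_ke_{\omega,g}:=e_{\omega,\,g+d_k(\omega)}$.
- For $1\le i\le\ell$, $O_{B+i}e_{\omega,g}:=(-1)^{\omega_i}e_{\omega,g}$, where $\omega_1,\dots,\omega_\ell$ are the binary digits of $\omega-K$.
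- $\psi:=K^{-1/2}\sum_{\omega}\psi_\omega$, where $\psi_\omega:=e_{\omega,d_0(\omega)}$.
- $\Pi$ projects onto the span of those $e_{\omega,g}$, with $g=((g_{jl}),g_*)$, that satisfy $\sum_j\prod_lg_{jl}=Z(\omega)g_*$.

All entries are rational. The system can be written down in time polynomial in the length of $\varphi$ and in its dimension

$$
n=(N+1)Kp^{\kappa b+1}\le(N+1)(4K)^{\kappa b+2}.\tag{14}
$$

For $\boldsymbol\xi\in\{-1,1\}^N$, set $\sigma_k=(1+\xi_{k-1})/2$ for $1\le k\le B$. The product $T_1(\xi_0)\cdots T_N(\xi_{N-1})$ maps $\psi_\omega$ to $\pm e_{\omega,g(\omega,\sigma)}$. Hence

$$
V(\boldsymbol\xi)=f(\sigma).\tag{15}
$$

The last $\ell$ layers do not affect (15). They ensure that retuning the recursions of [1] does not help, whether or not $\varphi$ is satisfiable.

**Proposition 2 (Optimality of the supplied certificates).** *Consider the layered system of any formula $\varphi$.*

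*(a) In model (G), no SG certificate has a margin below $\sqrt{2L}$. If the $\xi_k$ are fair signs and $\rho(L/2)\ge4K$, the same holds for SE certificates.*

*(b) In model (E), no certificate has a margin below $L$.*

*Proof.* We first show that

$$
Y_0\succeq W,\quad Y_{k+1}\succeq A(\pm1)Y_kA(\pm1)^\top\ \ \forall k<N\quad\Longrightarrow\quad h^\top Y_Nh\ge1.\tag{16}
$$

Let $X_k$ be diagonal block $k$ of $Y_k$. Then $X_0\succeq\Pi$, $X_k\succeq X_{k-1}$, and $X_k\succeq O_k^\top X_{k-1}O_k$. So $X_B\succeq O^\top\Pi O$ for every $O=O_1^{\sigma_1}\cdots O_B^{\sigma_B}$. By Lemma 3(c), $\psi_\omega^\top X_B\psi_\omega\ge1$ for every $\omega$.

Likewise, $X_N\succeq O^\top X_BO$ for each of the $2^\ell$ products $O$ of a subset of the sign matrices. Averaging over these products cancels all terms that involve two different points of $\Omega$. Thus

$$
\psi^\top X_N\psi\ge\frac1K\sum_\omega\psi_\omega^\top X_B\psi_\omega\ge1,
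$$

which proves (16).

(a) Every certificate has $\Sigma_0\succeq W$, because $x_0$ is Gaussian. For an SG certificate, (16) gives $v\ge1$.

Suppose an SE certificate has a margin below $\sqrt{2L}$. By (7), $s^2<2/L$ and $v<1$. Since $W\preceq\Sigma_0\preceq r_0S_0$, we may apply (16) to $Y_k=r_0S_k$, which gives $r_0\ge1/s^2>L/2$. Iterate (5) using $\rho\ge1$. With (15) and Lemma 3(c), this yields

$$
v\ge\rho(r_0)\,\mathbb EV\ge\frac{\rho(L/2)}{4K}\ge1,
$$

a contradiction.

(b) By (11), every certificate has $S_0\succeq W$. Otherwise some $\lambda$ would satisfy $\|\lambda\|_{S_0}<\|\lambda\|_W=1$ and have an infinite exponential moment. The certificate is therefore of SE type, and (16) gives $s\ge1$. Its margin is at least $sL\ge L$. ∎

## V. Lower Bounds on Shrinking a Margin

### A. The exact exponent

**Theorem 2 (Lower bound).** *Let Assumption 2 hold. Fix rationals $\theta,\varepsilon\in(0,1)$, an integer $c\ge1$, and one of the models (G), (E). Consider layered systems driven by fair signs, with $L^{-c}\le\theta$. No randomized algorithm with running time*

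$$
\delta^{-(1-\varepsilon)\gamma(\theta)}\cdot(\text{input length})^{O(1)}
$$

*distinguishes, with probability at least $2/3$, between*

$$
P(\theta\bar m)>\delta\qquad\text{and}\qquad P(L^{-c}\bar m)\le\delta/2.
$$

*In particular, no such algorithm solves $\theta$-shrinking. This remains true when $n\le\exp(O(\log^2L))$ and $\bar m$ is the smallest margin of any certificate in model (G), or within an additive $1$ of it in model (E).*

*Proof.* Put $\epsilon:=\varepsilon/3$ and take $\kappa,C$ from Assumption 2. Let $\varphi$ have $\nu$ variables and $M\le C\nu$ clauses. We may assume that $\nu$ is large.

Let $\ell$ be the least even integer with $2^\ell\ge\nu^{2c+2}$, and set

$$
b:=\Big\lceil\frac{\kappa C(\ell+2)}{\epsilon}\Big\rceil,\qquad D:=\Big\lceil\frac{(1+2\epsilon)\nu}{\gamma(\theta)}\Big\rceil.
$$

Then $\ell,b=O(\log\nu)$ and $L=\Theta(\nu)$. From $R\le C\nu/b+1$ we get $\kappa R(\ell+2)\le\epsilon\nu+O(\log\nu)$. Thus $\kappa R\le\nu$ and $K\ge\max\{b,\kappa R\}$, so the construction applies. By (13) and (14),

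$$
B\le(1+\epsilon)\nu+O(\log\nu),\qquad J=O(\nu),
$$

$$
\eta\le\nu^{-2c-1}\le L^{-2c},\qquad\log n=O(\log^2\nu).
$$

The instance is therefore built in time $2^{o(\nu)}$. Since $K$ is polynomial in $\nu$, we have $\rho(L/2)\ge4K$. Proposition 2 then gives the claimed optimality of $\bar m$.

If $\varphi$ is unsatisfiable, then Lemma 3(b), (15) and Lemma 2(a) give $P(L^{-c}\bar m)\le\delta/2$.

If $\varphi$ is satisfiable, then Lemma 3(a) and (15) give $p_*\ge2^{-B}$. Hence

$$
\gamma(\theta)L-\log(1/p_*)\ge\big(\epsilon\nu-O(\log\nu)\big)\log2\ge2\log(30J),
$$

and Lemma 2(b) gives $P(\theta\bar m)>\delta$.

An algorithm as in the statement would thus decide $\varphi$ in time

$$
2^{(1-3\epsilon)(1+2\epsilon)\nu+o(\nu)}=O(2^{(1-\epsilon)\nu}),
$$

contrary to Assumption 2. ∎

**Remark 2.** On these systems the exponents also match in bit complexity. By (10), $\pi_t\le\bar P(t)$ pointwise, so the test in Theorem 1 can average $\pi_t$ over unweighted coin flips. The value $V$ is rational, and $O(L)$ bits of $\pi_t$ suffice. The total time is $\delta^{-\gamma(\theta)}$ times a polynomial in the input length.

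### B. Polynomial-time methods

The next result allows continuous uncertainty and a factor $\theta$ that tends to $1$. Fix any law on $[-1,1]$ such that, for some constants $c_0>0$ and $c_1\ge0$,

$$
\min\big(\mathbb P\{\xi\ge1-u\},\ \mathbb P\{\xi\le-1+u\}\big)\ge c_0u^{c_1},\qquad0<u\le1.\tag{17}
$$

Fair signs, the uniform law, and truncated Gaussian laws all qualify.

**Theorem 3 (NP-hardness).** *Fix a law satisfying (17), $\alpha\in(0,1)$, an integer $c\ge1$, and one of the models (G), (E). For layered systems with $L^{-c}\le1-L^{-\alpha}$, it is NP-hard to distinguish between*

$$
P\big((1-L^{-\alpha})\bar m\big)>\delta\qquad\text{and}\qquad P(L^{-c}\bar m)\le\delta/2.
$$

*Proof.* Let $\varphi$ be a 3-CNF formula, and assume that $u:=\nu+M$ is large. Take $b=1$ and $D=u^{\lceil2/(1-\alpha)\rceil}$. Let $\ell$ be the least even integer with $2^\ell\ge3MD^{2c}$. Then $\eta\le L^{-2c}$ and $N=O(u\log u)$. Both $J$ and $n$ are polynomial in $u$, so the construction takes polynomial time.

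If $\varphi$ is unsatisfiable, Lemma 3(b), (15) and Lemma 2(a) give the second alternative.

If $\varphi$ is satisfiable, then $V=1$ at some vertex of $[-1,1]^N$. Since $\|T_k(\xi)\|\le1$ and $\|T_k(\xi)-T_k(\xi')\|\le|\xi-\xi'|$, the function $\sqrt V$ is $1$-Lipschitz in each coordinate. It is therefore at least $1-1/J$ when every coordinate is within $1/(NJ)$ of that vertex. By (17),

$$
\log(1/p_*)\le N\log\big((NJ)^{c_1}/c_0\big)=O(u\log^2u).
$$

For $\theta=1-L^{-\alpha}$, we have $\gamma(\theta)L\ge L^{1-\alpha}\ge u^2\log2$. So (12) holds, and Lemma 2(b) gives the first alternative. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $\theta\in(0,1)$ and the data of Theorem 3. Any deterministic polynomial-time method that always returns a valid margin returns more than $\theta\bar m$ on infinitely many instances for which $L^{-c}\bar m$ is valid.*

*Proof.* Apply the method to the instances in the last proof. For large satisfiable formulas, validity forces an output above $(1-L^{-\alpha})\bar m=(1-o(1))\bar m$. If the claim failed, the output would be at most $\theta\bar m$ for all large unsatisfiable formulas. This would decide 3-SAT in polynomial time. ∎

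For any PRS $\mathcal R$ at time $N$ and level $1-\delta$, the number $\sup_{x\in\mathcal R}h^\top(x-\mu_N)$ is a valid margin. Corollary 1 therefore also limits the extent, in direction $h$, of any ellipsoidal or polytopic PRS computed in polynomial time.

## VI. An Unconditional Illustration

A natural refinement of the SG recursion keeps several proxies at each step and merges histories only when necessary. We show that this can fail, without any complexity hypothesis. Ahmadi and Jungers [14] proved lower bounds of a similar nature for Lyapunov functions of switched systems.

In model (G), a *certificate of width $\Gamma$* consists of labels $\iota_k\in\{1,\dots,\Gamma\}$ and deterministic matrices $\Sigma_{k,i}$. Here $\iota_0=1$, and $\iota_{k+1}$ is an arbitrary function of $(k,\iota_k,\xi_k)$. We require $\Sigma_{0,1}\succeq W$ and, along every realization,

$$
\Sigma_{k+1,\iota_{k+1}}\succeq A(\xi_k)\Sigma_{k,\iota_k}A(\xi_k)^\top+W.
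$$

Conditioning on $\boldsymbol\xi$ gives, for $t>0$,

$$
P(t)\le\bar P_\Gamma(t):=\mathbb E\exp\Big(-\frac{t^2}{2h^\top\Sigma_{N,\iota_N}h}\Big).
$$

Width $1$ is the SG recursion. For fair signs, width $2^N$ can recover every conditional variance exactly.

Take integers $M\ge2$ and $K=2^\ell\ge2$. Split $\mathbb R^{MK}$ into $M$ groups of coordinates, each indexed by $\{0,1\}^\ell$. Let $\psi$ be the normalized all-ones vector, and let $\Pi$ keep the coordinate with index $0$ in each group.

The first $B=M\ell$ orthogonal matrices are the permutations that flip one index bit within one group. The remaining $MK$ matrices each change the sign of a different coordinate. The resulting layered system has dimension $n\le3M^2K^2$. We drive it by fair signs in model (G).

**Proposition 3.** *For this system, $y\sim\mathcal N(0,1/K)$. Nevertheless, if $\varepsilon\in(0,1)$ and $\Gamma\le\frac12e^{\varepsilon M}$, every certificate of width $\Gamma$ satisfies*

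$$
\bar P_\Gamma(t)\ge\frac{\varepsilon^2}6\exp\Big(-\frac{t^2}{2(1-\varepsilon)^2}\Big),\qquad t>0.
$$

*Proof.* Signed permutations of $\psi$ have entries $\pm(MK)^{-1/2}$, so $V\equiv1/K$. This proves the first claim.

Let $O=T_1(\xi_0)\cdots T_B(\xi_{B-1})$. The projection $O^\top\Pi O$ selects one coordinate in each group, uniformly and independently. Call a label $i$ *heavy* if $\mathbb P\{\iota_B=i\}\ge1/(2\Gamma)$. The label $\iota_B$ is heavy with probability at least $1/2$.

Fix a heavy label $i$, and let $X\succeq0$ be diagonal block $B$ of $\Sigma_{B,i}$. Let $u_j$ be the number of coordinates of group $j$ that are never selected on $\{\iota_B=i\}$. Then

$$
\frac1{2\Gamma}\le\prod_j\Big(1-\frac{u_j}K\Big)\le\exp\Big(-\frac1K\sum_ju_j\Big),
$$

so $\sum_ju_j\le\varepsilon MK$. Since $X\succeq O^\top\Pi O$ on this event, every other diagonal entry of $X$ is at least $1$. Thus $\operatorname{tr}X\ge(1-\varepsilon)MK$.

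The remaining layers give $h^\top\Sigma_{N,\iota_N}h\ge\Theta:=\chi^\top X\chi/(MK)$, where $\chi$ is a uniform sign vector independent of $\iota_B$. We have $\mathbb E\Theta\ge1-\varepsilon$ and

$$
\mathbb E(\chi^\top X\chi)^2\le(\operatorname{tr}X)^2+2\operatorname{tr}(X^2)\le3(\operatorname{tr}X)^2.
$$

The Paley–Zygmund inequality gives $\mathbb P\{\Theta\ge(1-\varepsilon)^2\}\ge\varepsilon^2/3$. Summing over heavy labels completes the proof. ∎

For $L>\log(6/\varepsilon^2)$, every such certificate yields a margin of at least

$$
(1-\varepsilon)\sqrt{2\big(L-\log(6/\varepsilon^2)\big)}.
$$

A single proxy already gives $\sqrt{2L}$, while $\sqrt{2L/K}$ is valid. For fixed $K$ and $\varepsilon$, the permitted width is $\exp(\Omega(\sqrt n))$.

## VII. Conclusion

The half-space margins of [1] can be very conservative, yet no deterministic polynomial-time method reliably removes a fixed fraction of them unless $\mathrm P=\mathrm{NP}$. For finitely supported uncertainty and computable conditional tails, the recursions themselves provide a sampler that tests smaller margins. Under randomized SETH, its worst-case exponent is optimal for SG certificates and for SE certificates with $v=O(s^2)$.

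These lower bounds concern the worst case in growing dimension. They do not exclude gains in fixed dimension or on structured systems. They also do not exclude constant-factor gains for the SE recursion when all inputs are Gaussian, and they do not address the dimension dependence of the ellipsoidal radii in [1]. We leave open whether a deterministic algorithm can attain the exponents in (1).

## Appendix

*Proof of Lemma 1:* The claim about $A(\xi)^\top\lambda$ is trivial for SG certificates and follows from (4) for SE certificates. Put

$$
G_1:=\lambda^\top(A(\xi_k)-\bar A_k)\mu_k,\qquad G_2:=\|A(\xi_k)^\top\lambda\|_{\Sigma_k}^2.
$$

Assumption 1 gives $\mathbb Ee^{uG_1}\le e^{u^2\|\lambda\|_{H_k}^2/2}$ for all real $u$.

For an SG certificate, (3) gives $\phi_k(\lambda,\xi_k)\le G_1-\frac12\|\lambda\|_{H_k}^2$, so $\mathcal Z_k(\lambda)\le1$.

For an SE certificate, $\Sigma_k\preceq r_kS_k$ gives $0\le G_2\le r_k$. By convexity, $e^{G_2}\le1+\rho(r_k)G_2$, and hence $\mathbb Ee^{G_2}\le e^{\rho(r_k)\mathbb EG_2}$. The Cauchy–Schwarz inequality yields

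$$
\mathbb Ee^{G_1+G_2/2}\le\exp\Big(\|\lambda\|_{H_k}^2+\tfrac12\rho(r_k)\mathbb EG_2\Big).
$$

Together with (5), this gives $\mathcal Z_k(\lambda)\le1$. ∎

## References

[1] K. Moussa, K. Ito, and H. Ishii. Concentration-based probabilistic reachability for linear systems under multiplicative uncertainty and additive noise. arXiv:2611.14259, 2026.

[2] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 2020.

[3] Y. Ao, J. Köhler, M. Prajapat, Y. As, M. Zeilinger, P. Fürnstahl, and A. Krause. Stochastic model predictive control for sub-Gaussian noise. arXiv:2503.08795, 2025.

[4] D. O. Adu, Z. Xiao, and Y. Chen. Sequential probabilistic tubes for discrete-time systems with multiplicative sub-Gaussian noise. arXiv:2612.39855, 2026.

[5] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems*, 10, 1997.

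[6] V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.*, 27, 2005.

[7] C. Haase and S. Kiefer. The odds of staying on budget. In *Proc. ICALP*, 2015.

[8] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.*, 32, 2007.

[9] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 1, 2009.

[10] A. Chakrabarti, G. Cormode, A. McGregor, and J. Thaler. Annotations in data streams. *ACM Trans. Algorithms*, 11, 2014.

[11] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *Proc. FOCS*, 2017.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

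[14] A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.
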